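\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\CC}{\textup{\textbf{(CC)}}}
\newcommand{\DC}{\textup{\textbf{(DC)}}$_T$}
\newcommand{\CP}{\textup{\textbf{(CP)}}$_T$}
\newcommand{\DP}{\textup{\textbf{(DP)}}$_T$}
\newcommand{\re}{\operatorname{Re}}
\title{Stabilizability with discrete observation mode:\\ a short proof by an explicit feedback law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a linear control system on a Hilbert space, given by a $C_0$-semigroup and a bounded control operator, whose state is sampled periodically. Liu, Wang and Yu proved that a constant bounded feedback of the samples can stabilize the system exactly when the dual system satisfies a weak observability inequality. Their proof passes through a duality lemma, an infinite-horizon optimal control problem and an algebraic Riccati equation. We give a proof that needs none of these. The feedback is written in closed form by means of a finite weighted Gramian. It is verified by a telescoping sum, a Lyapunov inequality, and the fact that $L_1L_2$ and $L_2L_1$ have the same spectral radius. The semigroup need not be invertible. In the same setting, the method also reproves their results on periodic feedback laws and identifies the best decay rate for a given sampling period.
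\end{abstract}

{\bf Keywords.} stabilizability, sampled-data systems, weak observability inequalities, Gramian feedback laws
\vskip 5pt
{\bf AMS subject classifications.} 93D15, 93D23, 93C57, 93C25

\section{Introduction}

\subsection{Notation}
Throughout, $Y\neq\{0\}$ and $U$ are Hilbert spaces, both real or both complex. Bounded operators from $Y$ to $U$ form the space $\mathcal L(Y;U)$, and $\mathcal L(Y):=\mathcal L(Y;Y)$. The symbol $\mathbb N^+$ stands for the positive integers, $[t]$ for the integer part of $t$, and $L^{*k}$ for $(L^*)^k$. Integrals and measurability of operator-valued functions are meant in the strong sense, that is, after applying the function to a vector.

Self-adjoint operators are ordered by their quadratic forms. Recall that $I\le G\le H$ implies that $G$ and $H$ are invertible with $H^{-1}\le G^{-1}$. The spectral radius of $L\in\mathcal L(Y)$ is $r(L):=\lim_{n\to\infty}\|L^n\|^{1/n}$. From $(L_1L_2)^{n+1}=L_1(L_2L_1)^nL_2$ and the symmetric identity one gets
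\begin{equation}\label{swap}
r(L_1L_2)=r(L_2L_1),\qquad L_1,L_2\in\mathcal L(Y).
\end{equation}

\subsection{Observation modes and feedback laws}
Let $A$ be the generator of a $C_0$-semigroup $\{S(t)\}_{t\ge0}$ on $Y$, and let $B\in\mathcal L(U;Y)$. These are our only standing assumptions on the system
\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t),\qquad t>0.
\end{equation}
All solutions are mild solutions. A closed-loop system has \emph{decay rate} $\omega>0$ if, for some $K>0$, all of its solutions obey $\|y(t)\|\le Ke^{-\omega t}\|y(0)\|$ for $t\ge0$. It is \emph{exponentially stable} if it has some decay rate.

For $T>0$, let $\mathcal F_T$ be the set of measurable, essentially bounded, $T$-periodic functions from $[0,\infty)$ to $\mathcal L(Y;U)$. The next definition is taken from \cite{LWY}. In each label, the first letter says whether the state is observed continuously or discretely, and the second whether the feedback law is constant or periodic.

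\begin{definition}
Let $T>0$. The system \eqref{sys} is \CC-, \DC-, \CP- or \DP-stabilizable if some feedback of the corresponding form makes it exponentially stable:
\[
\begin{array}{lll}
\mbox{\CC:} & u(t)=Fy(t), & F\in\mathcal L(Y;U);\\
\mbox{\DC:} & u(t)=Fy([t/T]T), & F\in\mathcal L(Y;U);\\
\mbox{\CP:} & u(t)=F(t)y(t), & F(\cdot)\in\mathcal F_T;\\
\mbox{\DP:} & u(t)=F(t)y([t/T]T), & F(\cdot)\in\mathcal F_T.
\end{array}
\]
\end{definition}

One sampling step is described by the two operators
\begin{equation}\label{PhiD}
\Phi:=S(T),\qquad D:=\int_0^TS(t)B\,dt .
\end{equation}

\subsection{Motivation and aim}
The main theorem of Liu, Wang and Yu \cite{LWY} characterizes \DC-stabilizability by a weak observability inequality. The hard direction is sufficiency. The inequality concerns a block of $N$ sampling steps, whereas one has to find a single operator $F$ that is used at every step.

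In \cite{LWY} this is done in four stages. A duality lemma turns the inequality into controls that shrink the state over $N$ steps. These controls are concatenated. Weak compactness then shows that an infinite-horizon linear quadratic problem has finite cost. Finally, two theorems of Zabczyk \cite{Z} provide a solution of the Riccati equation and the stability of the associated feedback.

Our aim is to replace all four stages by a formula for $F$ and a direct check of that formula.

\subsection{Main results}
The equivalence in the first theorem is \cite[Theorem 1.6]{LWY}. What we add is the feedback law \eqref{F} and the proof.

\begin{theorem}\label{main}
For each $T>0$, the three assertions below are equivalent.
\begin{enumerate}
\item[(i)] The system \eqref{sys} is \DC-stabilizable.
\item[(ii)] For some $\omega>0$, $C_1\ge0$ and $C_2>0$, all $N\in\mathbb N^+$ and all $\varphi\in Y$,
\[
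\|S(NT)^*\varphi\|^2\le C_1\sum_{i=1}^N\Big\|\int_{(i-1)T}^{iT}B^*S(t)^*\varphi\,dt\Big\|^2+C_2e^{-\omega NT}\|\varphi\|^2 .
\]
\item[(iii)] For some $N\in\mathbb N^+$, $C\ge0$ and $\delta\in(0,1)$, and all $\varphi\in Y$,
\begin{equation}\label{dwo}
\|S(NT)^*\varphi\|^2\le C\sum_{i=1}^N\Big\|\int_{(i-1)T}^{iT}B^*S(t)^*\varphi\,dt\Big\|^2+\delta\|\varphi\|^2 .
\end{equation}
\end{enumerate}
When (iii) holds, put
\begin{equation}\label{GH}
Q:=CDD^*,\qquad G:=\sum_{k=0}^{N-1}\Phi^k\big(I+(k+1)Q\big)\Phi^{*k},\qquad H:=G+N\Phi^NQ\Phi^{*N}.
\end{equation}
Then $H\ge I$, and $u(t)=Fy([t/T]T)$ stabilizes \eqref{sys} for
\begin{equation}\label{F}
F:=-NC\,D^*\Phi^{*N}H^{-1}\Phi^{N+1}.
\end{equation}
\end{theorem}

The next two theorems together contain the other main results of that paper, \cite[Theorems 1.8 and 1.9]{LWY}.

\begin{theorem}\label{second}
The four assertions below are equivalent.
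\begin{enumerate}
\item[(i)] For some $\tau>0$, $C\ge0$ and $\delta\in(0,1)$, and all $\varphi\in Y$,
\begin{equation}\label{cwo}
\|S(\tau)^*\varphi\|^2\le C\int_0^\tau\|B^*S(t)^*\varphi\|^2dt+\delta\|\varphi\|^2 .
\end{equation}
\item[(ii)] The system \eqref{sys} is \CC-stabilizable.
\item[(iii)] For every $T>0$, it is both \CP-stabilizable and \DP-stabilizable.
\item[(iv)] For some $T>0$, it is \CP-stabilizable or \DP-stabilizable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{third}
If \eqref{sys} is \DC-stabilizable for some $T>0$, then it has all the properties in Theorem \ref{second}. There is a system that has these properties and is not \DC-stabilizable for any $T>0$.
\end{theorem}

\begin{remark}
We comment on what the proofs use.
\begin{itemize}
\item[(a1)] The whole proof of Theorem \ref{main} consists of Proposition \ref{key} and Subsection \ref{s31}. It relies only on the variation of constants formula and the facts listed under Notation. No control is constructed and nothing is minimized. The operator $F$ is obtained from $\Phi$ and $D$ by finitely many algebraic operations, one of which is an inversion.
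\item[(a2)] The equivalence of (i) and (ii) in Theorem \ref{second} is due to Tr\'elat, Wang and Xu \cite{TWX}, and is quoted in \cite{LWY}. We prove it too, again with an explicit feedback (Lemma \ref{cont}).
\end{itemize}
\end{remark}

\subsection{Related work}
The origins of the ingredients are as follows.
\begin{itemize}
\item The earlier proofs known to us of criteria such as Theorem \ref{main}, for general semigroups, use infinite-horizon optimal control and Riccati theory. Besides \cite{LWY}, see \cite{TWX} for continuous observation and Yan and Yu \cite{YY} for impulse controls.
\item The shape of \eqref{F} is that of Kleinman's feedback \cite{K} for a controllable pair of matrices, in which $H$ is the ordinary Gramian. For singular state matrices, see Kwon and Pearson \cite{KP} and Moore and Anderson \cite{MA}. Under \eqref{dwo} alone, the ordinary Gramian need not be invertible.
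\item The closest work is that of Ma, Wang and Yu \cite{MWY}, which builds on Komornik's weighted Gramian \cite{Ko}. From a weak observability inequality in continuous time, they construct a Gramian with an identity term and a linear weight, and obtain a stabilizing feedback from its inverse. Our $G$ is a discrete, forward-in-time version of their operator. They allow an unbounded $B$, but they run the dynamics backwards and so require $A$ to generate a group. Here invertibility is avoided by first stabilizing the pair $(\Phi,\Phi^ND)$ and then moving the factor $\Phi^N$ with \eqref{swap}.
\item The easy implications in Section \ref{s3} follow the arguments of \cite{LWY} in condensed form. The periodic law in Subsection \ref{s32} and the example in Subsection \ref{s42} also come from that paper.
\end{itemize}

\subsection{Organization of the paper}
The formula \eqref{F} is verified in Section \ref{s2}, and the three theorems are derived in Section \ref{s3}. Section \ref{s4} treats the best decay rate and an example.

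\section{Preliminary}\label{s2}
In this section $\Phi\in\mathcal L(Y)$ and $D\in\mathcal L(U;Y)$ are arbitrary. The endpoint $\delta=1$ is allowed for later use in Subsection \ref{s41}.

\begin{proposition}\label{key}
Let $N\in\mathbb N^+$, $C\ge0$ and $\delta\in(0,1]$ be such that
\begin{equation}\label{awo}
\|\Phi^{*N}\varphi\|^2\le C\sum_{k=0}^{N-1}\|D^*\Phi^{*k}\varphi\|^2+\delta\|\varphi\|^2,\qquad\varphi\in Y.
\end{equation}
Define $Q$, $G$, $H$ and $F$ by \eqref{GH} and \eqref{F}. Then $H\ge I$ and
\[
r(\Phi+DF)^2\le\theta:=1-\frac{1-\delta}{\|H\|}.
\]
In particular, $r(\Phi+DF)<1$ when $\delta<1$.
\end{proposition}

\begin{proof}
Every term in \eqref{GH} is nonnegative, and the term of $G$ with $k=0$ is $I+Q$. Hence $I\le G\le H$ and $\theta\ge0$.

\medskip\noindent\emph{Step 1. We show that $\Phi G\Phi^*\le\theta H$.}

Since $\Phi G\Phi^*=\sum_{k=1}^N\Phi^k(I+kQ)\Phi^{*k}$, subtracting term by term and using \eqref{awo} gives
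\[
H-\Phi G\Phi^*=I-\Phi^N\Phi^{*N}+\sum_{k=0}^{N-1}\Phi^kQ\Phi^{*k}\ge(1-\delta)I\ge(1-\theta)H .
\]

\noindent\emph{Step 2. We show that $L:=GH^{-1}\Phi$ satisfies $r(L)^2\le\theta$.}

By Step 1 and $H^{-1}\le G^{-1}$,
\[
LGL^*=GH^{-1}(\Phi G\Phi^*)H^{-1}G\le\theta\,GH^{-1}G\le\theta G .
\]
Therefore $L^nL^{*n}\le L^nGL^{*n}\le\theta^nG$, and so $\|L^n\|^2\le\theta^n\|G\|$ for every $n$.

\medskip\noindent\emph{Step 3. We show that $r(\Phi+DF)=r(L)$.}

Put $X:=NQ\Phi^{*N}H^{-1}\Phi$. From $G=H-N\Phi^NQ\Phi^{*N}$ and \eqref{F},
\[
L=\Phi-\Phi^NX,\qquad \Phi+DF=\Phi-X\Phi^N .
\]
For $0\le j<N$, apply \eqref{swap} to $\Phi$ and $I-\Phi^{N-j-1}X\Phi^j$. This gives
\[
r\big(\Phi-\Phi^{N-j}X\Phi^j\big)=r\big(\Phi-\Phi^{N-j-1}X\Phi^{j+1}\big).
\]
These $N$ equalities lead from $r(L)$ to $r(\Phi+DF)$.
\end{proof}

\section{Proofs of main theorems}\label{s3}

\subsection{Proof of Theorem \ref{main}}\label{s31}
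Let $\Phi$ and $D$ be as in \eqref{PhiD}. Then $\Phi^{*N}=S(NT)^*$ and
\[
D^*\Phi^{*k}\varphi=\int_{kT}^{(k+1)T}B^*S(t)^*\varphi\,dt ,
\]
so \eqref{dwo} is the inequality \eqref{awo}. For any $F\in\mathcal L(Y;U)$, the feedback $u(t)=Fy([t/T]T)$ produces the solution
\[
y(kT+s)=\Big(S(s)+\int_0^sS(t)BF\,dt\Big)(\Phi+DF)^ky(0),\qquad 0\le s\le T,\quad k=0,1,\dots
\]
The first factor on the right is bounded uniformly in $s$, and equals $I$ at $s=0$. Thus the closed loop has decay rate $\omega$ if and only if
\begin{equation}\label{rate}
\|(\Phi+DF)^k\|\le Ke^{-\omega kT}\quad\mbox{for some $K>0$ and all $k\ge0$}.
\end{equation}
In particular, it is exponentially stable if and only if $r(\Phi+DF)<1$.

\medskip\noindent\emph{Step 1. $(i)\Rightarrow(ii)$.}

Let $F$ satisfy \eqref{rate}, and put $M:=\Phi+DF$. By telescoping,
\[
\Phi^N=M^N-\sum_{k=0}^{N-1}\Phi^kDFM^{N-1-k}.
\]
Taking adjoints and using the Cauchy--Schwarz inequality, we get for all $N\in\mathbb N^+$ and $\varphi\in Y$
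\begin{equation}\label{nec}
\|\Phi^{*N}\varphi\|^2\le2\Big(\sum_{j=0}^\infty\|FM^j\|^2\Big)\sum_{k=0}^{N-1}\|D^*\Phi^{*k}\varphi\|^2+2K^2e^{-2\omega NT}\|\varphi\|^2 .
\end{equation}
The series converges by \eqref{rate}, so this is $(ii)$, with $2\omega$ in place of $\omega$.

\medskip\noindent\emph{Step 2. $(ii)\Rightarrow(iii)$.}

Choose $N$ with $C_2e^{-\omega NT}<1$.

\medskip\noindent\emph{Step 3. $(iii)\Rightarrow(i)$.}

By Proposition \ref{key}, the operator \eqref{F} satisfies $r(\Phi+DF)<1$. This also proves the last assertion of the theorem. \qed

\subsection{Proof of Theorem \ref{second}}\label{s32}
We first carry Proposition \ref{key} over to continuous time. The Gramian may now fail to be invertible, so we regularize its inverse. Two standard facts are used \cite[Sections 1.10 and 3.1]{P}. First, a bounded perturbation of a generator is a generator. Second, on a Hilbert space the adjoint of a $C_0$-semigroup is the $C_0$-semigroup generated by the adjoint of its generator.

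\begin{lemma}\label{cont}
Assume \eqref{cwo} with $\tau>0$, $C\ge0$ and $\delta\in(0,1)$. Put
\[
R:=S(\tau),\qquad P:=CBB^*,\qquad W:=\int_0^\tau S(t)(I+tP)S(t)^*dt .
\]
Then, for every sufficiently small $\varepsilon>0$, the feedback $u=Fy$ with
\[
F:=-\tau C\,B^*R^*(W+\varepsilon I)^{-1}R
\]
makes \eqref{sys} exponentially stable.
\end{lemma}

\begin{proof}
\emph{Step 1. We prove two inequalities for $W$.}

Let $\varphi$ lie in the domain of $A^*$, and let $w(t):=S(t)^*\varphi$. Then
\[
2\re\langle W\varphi,A^*\varphi\rangle=\int_0^\tau\Big(\frac{d}{dt}\big\langle(I+tP)w,w\big\rangle-\langle Pw,w\rangle\Big)dt .
\]
Evaluating the first term at the endpoints and using \eqref{cwo}, we obtain
\begin{equation}\label{lyap}
2\re\langle W\varphi,A^*\varphi\rangle\le\tau\langle PR^*\varphi,R^*\varphi\rangle-(1-\delta)\|\varphi\|^2 .
\end{equation}
Next, let $m:=\tau^{-1}\sup_{0\le t\le\tau}\|S(t)\|^2$. For any $\varphi\in Y$, average the estimate $\|R^*\varphi\|^2\le\|S(\tau-t)\|^2\|S(t)^*\varphi\|^2$ over $t\in(0,\tau)$. This yields
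\begin{equation}\label{dom}
RR^*\le mW .
\end{equation}

\noindent\emph{Step 2. We obtain decay for an auxiliary semigroup.}

Put $J:=(W+\varepsilon I)^{-1}R$, so that $WJ=R-\varepsilon J$. By \eqref{dom},
\[
JJ^*\le mW(W+\varepsilon I)^{-2}\le(m/\varepsilon)I ,
\]
and hence $\|\varepsilon J\|\le\sqrt{m\varepsilon}$. Take any $\varepsilon>0$ with $4\tau\sqrt{m\varepsilon}\,\|PR^*\|\le1-\delta$.

Let $X:=-\tau PJ^*$, and let $V(\cdot)$ be the semigroup generated by $A+RX$. For $\varphi$ in the domain of $A^*$, the function $\psi(t):=V(t)^*\varphi$ is a classical solution of $\psi'=A^*\psi-\tau JPR^*\psi$. By \eqref{lyap},
\begin{align*}
\frac{d}{dt}\langle W\psi,\psi\rangle
&=2\re\langle W\psi,A^*\psi\rangle-2\tau\langle PR^*\psi,R^*\psi\rangle+2\tau\re\langle\psi,\varepsilon JPR^*\psi\rangle\\
&\le-\frac{1-\delta}{2}\|\psi\|^2\le-2\omega\langle W\psi,\psi\rangle ,
\end{align*}
where $\omega:=(1-\delta)/(4\|W\|)$. Together with \eqref{dom}, this gives $\|R^*\psi(t)\|^2\le m\|W\|e^{-2\omega t}\|\varphi\|^2$. By density,
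\begin{equation}\label{VR}
\|V(t)R\|\le\sqrt{m\|W\|}\,e^{-\omega t},\qquad t\ge0 .
\end{equation}

\noindent\emph{Step 3. We move $R$ to the other side of $X$.}

Since $BF=XR$, the closed loop is $y'=Ay+XRy$. The operator $R$ commutes with $S(\cdot)$, so $z:=Ry$ is a mild solution of $z'=Az+RXz$. Thus $z(t)=V(t)Ry(0)$. Moreover,
\[
y(t+\tau)=z(t)+\int_0^\tau S(\tau-s)Xz(t+s)\,ds,\qquad t\ge0 .
\]
By \eqref{VR}, $\|y(t+\tau)\|\le Ke^{-\omega t}\|y(0)\|$ with $K$ independent of $t$ and $y(0)$. The closed-loop semigroup is bounded on $[0,\tau]$, so it is exponentially stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Lemma \ref{cont} gives $(i)\Rightarrow(ii)$, and $(iii)\Rightarrow(iv)$ is immediate.

\medskip\noindent\emph{Step 1. $(ii)\Rightarrow(iii)$.}

Let $A+BF$ generate an exponentially stable semigroup $S_F(\cdot)$, and let $T>0$. The constant law $F$ belongs to $\mathcal F_T$, which gives \CP-stabilizability. The law $F_T(t):=FS_F(t-[t/T]T)$ also belongs to $\mathcal F_T$. Each function $y(t)=S_F(t)y_0$ satisfies $F_T(t)y([t/T]T)=Fy(t)$. It is therefore the solution, starting at $y_0$, of the \DP\ closed loop with the law $F_T$. So that closed loop is exponentially stable.

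\medskip\noindent\emph{Step 2. $(iv)\Rightarrow(i)$.}

In both cases the feedback law is essentially bounded. Hence there are $K,\omega>0$ such that the closed-loop state $y$ and control $u$ issued from any $y_0$ satisfy
\[
\|y(t)\|\le Ke^{-\omega t}\|y_0\|,\qquad\|u\|_{L^2(0,\infty;U)}\le K\|y_0\| .
\]
For $\tau>0$ and $\varphi\in Y$, the variation of constants formula gives
\[
\langle y_0,S(\tau)^*\varphi\rangle=\langle y(\tau),\varphi\rangle-\int_0^\tau\langle u(s),B^*S(\tau-s)^*\varphi\rangle\,ds .
\]
Taking the supremum over $\|y_0\|\le1$ and squaring, we get \eqref{cwo} with $C=2K^2$ and $\delta=2K^2e^{-2\omega\tau}$. For large $\tau$, we have $\delta<1$.
\end{proof}

\subsection{Proof of Theorem \ref{third}}
Constant laws belong to $\mathcal F_T$, so \DC-stabilizability implies \DP-stabilizability, and hence assertion $(iv)$ of Theorem \ref{second}. The required example is given in Proposition \ref{ex} below. \qed

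\section{Applications}\label{s4}

\subsection{The best decay rate}\label{s41}
Rescaling Proposition \ref{key} gives a sampled-data analogue of the formula for the best decay rate in \cite{TWX}.

\begin{theorem}\label{best}
Let $T>0$, and suppose that \eqref{sys} is \DC-stabilizable. Then the supremum of the decay rates produced by the feedbacks $u(t)=Fy([t/T]T)$, with $F\in\mathcal L(Y;U)$, equals
\[
\sup\Big\{\frac{-\ln\delta}{2NT}\;:\;N\in\mathbb N^+,\ \delta\in(0,1),\ \mbox{\eqref{dwo} holds for some $C\ge0$}\Big\}.
\]
\end{theorem}

\begin{proof}
Suppose that \eqref{dwo} holds, and put $\lambda:=\delta^{1/(2N)}<1$. Dividing \eqref{awo} by $\delta$ and using $\lambda^{2k}\le1$, we see that the pair $(\lambda^{-1}\Phi,D)$ satisfies \eqref{awo} with $(C/\delta,1)$ in place of $(C,\delta)$. Proposition \ref{key} provides $F_0$ with $r(\lambda^{-1}\Phi+DF_0)\le1$. Thus $F:=\lambda F_0$ satisfies $r(\Phi+DF)\le\lambda$. By \eqref{rate}, this $F$ produces every decay rate below $-\ln\delta/(2NT)$.

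Conversely, suppose that some $F$ produces the decay rate $\omega$. By \eqref{nec}, the inequality \eqref{dwo} holds for all large $N$ with $\delta_N=2K^2e^{-2\omega NT}<1$. Finally, $-\ln\delta_N/(2NT)\to\omega$ as $N\to\infty$.
\end{proof}

\subsection{An example}\label{s42}
Following \cite[Example 3]{LWY}, take $Y=U=L^2(\mathbb R;\mathbb C)$, $A=\mathrm i\,\partial_x^2$ with domain $H^2(\mathbb R;\mathbb C)$, and $B=-\mathrm iI$. Then \eqref{sys} is the Schr\"odinger equation $\mathrm i\,\partial_ty+\partial_x^2y=u$.

\begin{proposition}\label{ex}
This system is \CC-stabilizable, and there is no $T>0$ for which it is \DC-stabilizable.
\end{proposition}

\begin{proof}
The group $S(\cdot)$ is unitary. The choice $F=-\mathrm iI$ gives $A+BF=A-I$, which proves the first claim.

Suppose that \eqref{dwo} holds for some $T$, $N$, $C$ and $\delta<1$. Under the unitary Fourier transform $\varphi\mapsto\widehat\varphi$, the operator $S(t)^*$ becomes multiplication by $e^{\mathrm i\xi^2t}$. So for $\|\varphi\|=1$, the inequality reads
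\[
1\le CN\|g\widehat\varphi\|^2+\delta,\qquad g(\xi):=\int_0^Te^{\mathrm i\xi^2t}dt .
\]
The function $g$ is continuous and vanishes at $\sqrt{2\pi/T}$. Letting the support of $\widehat\varphi$ shrink to this point, we find $1\le\delta$, a contradiction. The second claim now follows from Theorem \ref{main}.
\end{proof}

\end{document}
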